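\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fed}{Definition}[section]
\newtheorem{teo}[fed]{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{lem}[fed]{Lemma}
\newtheorem{cor}[fed]{Corollary}
\newtheorem{pro}[fed]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[fed]{Remark}
\newtheorem{exa}[fed]{Example}

\def\a{\mathbf{a}}
\def\b{\mathbf{b}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
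\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Fl}{Fl}

\begin{document}

\title[Cross sections of the frame operator]{Cross sections of the frame operator and a Schur--Horn theorem with parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a finite real or complex frame with prescribed norms can be chosen as a continuous function of its frame operator. Over a unitarily invariant set of operators, this is possible exactly when no eigenvalue is smaller than the largest squared norm. For fields of operators over compact metric spaces of dimension at most $n$, we find the inequalities that replace majorization. They characterize the spectra for which all isospectral fields lift to frames, and their strict form suffices when the spectrum varies. We also determine the frames at which the frame operator map is open, which settles for frames a perturbation problem of Massey and Ruiz.
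\end{abstract}
\maketitle

\section{Introduction}

Let $\FF=\RR$ or $\CC$ and let $m\geq d\geq 2$. We identify a sequence $\{\phi_i\}_{i=1}^m$ in $\FF^d$ with its {\sl synthesis matrix} $T$, whose columns are the $\phi_i$. Its {\sl frame operator} is $TT^*$ and its {\sl Grammian} is $T^*T$. The sequence is a {\sl frame} if $TT^*$ is invertible. Given $\a=(a_i)_{i=1}^m$ with $a_1\geq\dots\geq a_m>0$, put
\[
\cB(\a)=\{T:\ \|\phi_i\|^2=a_i \text{ for all } i\},\qquad \cR(\a)=\{TT^*:\ T\in\cB(\a)\},
\]
and let $\pi:\cB(\a)\to\cR(\a)$ be the map $\pi(T)=TT^*$. By the Schur--Horn theorem, a positive semidefinite $S$ belongs to $\cR(\a)$ if and only if its eigenvalues $\la_1\geq\dots\geq\la_d$ majorize $\a$.

In \cite{MR} Massey and Ruiz minimized the convex functionals $\tr f(S)$ over $\cR(\a)$. To carry their results back to $\cB(\a)$, they asked whether every small perturbation of $\pi(T)$ within $\cR(\a)$ comes from a small perturbation of $T$ within $\cB(\a)$. Using local cross sections, they showed that it does when the frame $T$ is {\sl irreducible}, that is, not a union of two mutually orthogonal subsequences (see also \cite{MRS}).

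This suggests a global question. {\it Over which sets of operators does $\pi$ have a continuous cross section?} In other words, when is there a design rule $S\mapsto T(S)$ without jumps? The answer is a single inequality.

\begin{teo*}[A]
Let $\Omega\subseteq\cR(\a)$ be invariant under unitary conjugation (orthogonal conjugation if $\FF=\RR$). Then $\pi$ has a continuous cross section over $\Omega$ if and only if $S\geq a_1I$ for every $S\in\Omega$.
\end{teo*}

Thus majorization governs one operator, while $\la_d\geq a_1$ governs a whole orbit. In between, one can ask for frames that depend continuously on $n$ parameters. For $J=\{j_1<\dots<j_k\}$ let $\ell(J)=\sum_{t=1}^k(j_t-t)$. We write $\a\prec_q\la$ if $\a$ and $\la$ have the same sum and
\begin{equation}\label{intro ineq}
a_1+\dots+a_k\leq \la_{j_1}+\dots+\la_{j_k}\qquad\text{whenever } 1\leq k<d \text{ and } \ell(J)\leq q,
\end{equation}
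both vectors being arranged in non-increasing order.

\begin{teo*}[B]
Let $n\geq0$. Put $q=n$ if $\FF=\RR$, and $q=\lfloor n/2\rfloor$ if $\FF=\CC$.
\begin{itemize}
\item[a)] Let $X$ be a compact metric space of covering dimension at most $n$. Let the positive definite $d\times d$ matrix $S(x)$ and the vector $\a(x)\in\RR_{>0}^m$ depend continuously on $x\in X$, with $\a(x)\prec_q\la(S(x))$. Assume one of the following:
\begin{itemize}
\item[(i)] the inequalities \eqref{intro ineq} are strict at every $x$;
\item[(ii)] the set $\{k<d:\la_k(S(x))>\la_{k+1}(S(x))\}$ does not depend on $x$.
\end{itemize}
Then there is a continuous field of frames $T(x)$ with frame operator $S(x)$ and squared norms $\a(x)$.
\item[b)] Let $\la\in\RR^d_{\geq 0}$ majorize $\a$, and suppose that $\a\prec_q\la$ fails. Then there are a finite simplicial complex $X$ of dimension at most $n$ and a continuous $S:X\to\cR(\a)$, with constant spectrum $\la$, that has no continuous lift to $\cB(\a)$.
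\end{itemize}
\end{teo*}

For example, take six unit vectors in $\RR^3$ and a positive spectrum $\la$ with sum $6$. Each single operator with this spectrum is realized. All one-dimensional fields with this spectrum are realized if and only if $\la_2\geq1$. All two-dimensional fields are realized if and only if $\la_3\geq 1$, and then so are the fields of any dimension.

Under (i) the eigenvalues may collide in any way. Part a) is false if both (i) and (ii) are dropped (Example \ref{tripod}), because there is also a local obstruction. Our third result identifies it, and so answers the question of \cite{MR} at every frame. We say that $\pi$ is {\sl open at} $T$ if it maps neighborhoods of $T$ in $\cB(\a)$ onto neighborhoods of $\pi(T)$ in $\cR(\a)$.

\begin{teo*}[C]
Let $S\in\cR(\a)$ be invertible, with eigenvalues $\la$. The following are equivalent:
\begin{itemize}
\item[a)] $\pi$ is open at some frame in $\pi^{-1}(S)$;
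\item[b)] $\pi$ is open at every frame in $\pi^{-1}(S)$;
\item[c)] $\pi$ has a continuous cross section on a neighborhood of $S$ in $\cR(\a)$;
\item[d)] $\la_k>\la_{k+1}$ for every $1\leq k<d$ such that $\sum_{i\leq k}a_i=\sum_{i\leq k}\la_i$.
\end{itemize}
\end{teo*}

Let us describe the closest earlier work. Measurable fields of frames exist under pointwise majorization alone \cite{BMS}. Obstructions to continuous diagonalization were studied by Grove and Pedersen \cite{GP}. Chen and Li \cite{CL} proved that a small admissible change of the spectrum of a self-adjoint matrix is realized by a nearby matrix with the same diagonal. This concerns the Grammian and does not prescribe the eigenvectors of the frame operator, so condition d) does not arise there. For a fixed spectrum and $\FF=\CC$, Tam \cite{Tam} proved quantitative openness of the Schur--Horn map and lifted semialgebraic paths of diagonals with prescribed endpoints. We do not prescribe boundary values, but we let the operator vary and allow any number of parameters.

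Ballas, Karabatman, Needham and Shonkwiler \cite{BKNS} studied equal norm Parseval frames for oriented rank $d$ bundles over $d$-manifolds. They use general position with respect to Schubert varieties, followed by a Kempf--Ness retraction \cite{KN}. The proof of Theorem (B) a) has the same outline. In our problem the bundle is trivial and the obstruction comes from the motion of the operator. The retraction must therefore work uniformly for varying spectra, and it must be lifted to frames across collisions of eigenvalues.

Section \ref{sec prel} introduces the relations $\prec_q$, and Section \ref{sec frames} collects the facts on frames and Grammians that we use. Section \ref{sec sections} contains the topological obstruction, the proof of Theorem (A) and an application to convex functionals. Theorems (B) and (C) are proved in Sections \ref{sec fields} and \ref{sec pert}. Both rely on two propositions about correcting the diagonal of a field of matrices, whose proofs are left to the Appendix.

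\section{Preliminaries}\label{sec prel}

We put $\beta=\dim_\RR\FF$ and $\II_k=\{1,\dots,k\}$. The unitary group of $\FF^k$ is $\U(k)$, and matrices carry the Frobenius norm. For $y\in\RR^m$ and $A\subseteq\II_m$ we write $y(A)=\sum_{i\in A}y_i$. The indicator vector of $A$ is $\one_A$, and $\one=\one_{\II_m}$. The diagonal matrix with diagonal $y$ is $D_y$, and $P_A=D_{\one_A}$. The orthogonal projection onto a subspace $E$ is $P_E$. For a self-adjoint $G$, $\diag(G)$ is its main diagonal and $\la(G)$ lists its eigenvalues in non-increasing order.

\begin{fed}\rm
Let $\a\in\RR^m$, with non-increasing rearrangement $\a^\downarrow$, and let $\la\in\RR^d$ be non-increasing. We write $\a\prec_q\la$ if $\a(\II_m)=\la(\II_d)$ and
\[
\a^\downarrow(\II_{|J|})\leq\la(J)\qquad\text{for all }\ \emptyset\neq J\subsetneq\II_d\ \text{ with }\ \ell(J)\leq q .
\]
The relation is \emph{strict} if all these inequalities are strict.
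\end{fed}

\begin{rem}\label{rem q}
Let $\a$ have positive entries.
\begin{enumerate}
\item The relation $\prec_0$ is majorization, since $\ell(J)=0$ only for $J=\II_k$.
\item For $q\geq d-1$ the inequalities reduce to $\max_i a_i\leq\la_d$. This is the inequality for $J=\{d\}$, and it implies the others.
\item Suppose $\a\prec_q\la$. If $\emptyset\ne A\subsetneq\II_m$ and $J\subseteq\II_d$ satisfy $|J|=\min(|A|,d)$ and $\ell(J)\leq q$, then $\a(A)\leq\la(J)$. This inequality is strict when the relation is strict. (For $J=\II_d$, use that the entries of $\a$ are positive.)
\end{enumerate}
\end{rem}

We shall also use Ky Fan's principle. If $H$ is self-adjoint and $\dim E=k$, then $\tr(P_EH)\leq\sum_{i\leq k}\la_i(H)$. Equality holds only if $E$ has an orthonormal basis of eigenvectors for $\la_1(H),\dots,\la_k(H)$.

\section{Preliminaries on frames and Grammians}\label{sec frames}

\begin{teo}[\cite{AMRS}]\label{SH}
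A matrix $S\in\cM_d(\FF)^+$ belongs to $\cR(\a)$ if and only if $\a\prec_0\la(S)$.
\end{teo}

A $d\times m$ matrix has {\sl full spark} if any $d$ of its columns are linearly independent. Such matrices are dense. For a self-adjoint $G\in\cM_m(\FF)$ let
\[
\gamma(G)=\min\{\|P_{A^c}GP_A\|:\ \emptyset\neq A\subsetneq\II_m\}.
\]
We call $G$ {\sl irreducible} if $\gamma(G)>0$, and we regard $1\times 1$ matrices as irreducible. A frame is irreducible exactly when its Grammian is. The next lemma is a uniform version of a known regularity property (see \cite{LRT} and the appendix of \cite{MR}).

\begin{lem}\label{irred}
\begin{enumerate}
\item If $G$ is irreducible and $\b\perp\one$, there is a skew-adjoint $Z$ with $\diag([G,Z])=\b$ and $\|Z\|\leq m^{3/2}\|\b\|/\gamma(G)$.
\item Let $\cK$ be a compact set of irreducible matrices. There is $\eps>0$ with the following property. On the set of pairs $(H,\b)$ with
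\[
H=H^*,\quad \mathrm{dist}(H,\cK)<\eps,\quad \|\b-\diag(H)\|<\eps,\quad \b(\II_m)=\tr H,
\]
there is a continuous map $V$ into $\U(m)$ such that $\diag(V^*HV)=\b$ and $V(H,\diag(H))=I$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $L:Z\mapsto\diag([G,Z])$, from skew-adjoint matrices to $\one^\perp$, has adjoint $L^*y=[G,D_y]$. If $y\perp\one$, two consecutive entries of $y^\downarrow$ differ by at least $m^{-3/2}\|y\|$. Splitting $\II_m$ at this gap gives
\[
\|L^*y\|^2=\sum_{i,j}|G_{ij}|^2(y_i-y_j)^2\geq m^{-3}\gamma(G)^2\|y\|^2 ,
\]
which proves (1).

For (2), consider the map
\[
(H,y)\mapsto \big(H,\ \diag(e^{-Z}He^{Z}-H)\big),\qquad Z=[H,D_y],\quad y\in\one^\perp .
\]
It fixes each point $(H,0)$. At $(G,0)$ with $G\in\cK$, the derivative of its second component in $y$ is the invertible map $LL^*$. Hence it is a diffeomorphism between two neighborhoods of the compact set $\cK\times\{0\}$. Take $V=e^Z$, evaluated at the preimage of $(H,\b-\diag(H))$.
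\end{proof}

For $G\in\cM_m(\FF)^+$ put $c_k=\la_k(G)-\la_{k+1}(G)$, where $\la_{m+1}(G)=0$, and let $K(G)=\{k:c_k>0\}$. For $k\in K(G)$, let $E_k=E_k(G)$ be the spectral subspace of the $k$ largest eigenvalues. Then $G=\sum_{k\in K(G)}c_kP_{E_k}$. Define
\[
\rho_G(A)=\sum_{k\in K(G)}c_k\dim(P_AE_k),\qquad A\subseteq\II_m .
\]

\begin{fed}\rm
Let $\b\in\RR^m$ satisfy $\b(\II_m)=\tr G$. We call $G$ \emph{$\b$-semistable} if $\b(A)\leq\rho_G(A)$ for all $\emptyset\neq A\subsetneq\II_m$, and \emph{$\b$-stable} if all these inequalities are strict.
\end{fed}

Every $G$ is $\diag(G)$-semistable, since $\tr(P_AP_E)\leq\dim(P_AE)$. A $\b$-stable matrix is irreducible: if $G$ commutes with $P_A$ then so does each $P_{E_k}$, and $\rho_G(A)+\rho_G(A^c)=\tr G$.

In the next two propositions $X$ is a compact metric space, and $G:X\to\cM_m(\FF)^+$ and $\b:X\to\RR^m$ are continuous. Both are proved in the Appendix.

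\begin{pro}\label{stable}
If $G(x)$ is $\b(x)$-stable for every $x$, then there is a continuous $U:X\to\U(m)$ with $\diag(U^*GU)=\b$.
\end{pro}

\begin{pro}\label{semistable}
Assume that $K=K(G(x))$ does not depend on $x$, and that $\sum_{k\in K}c_k(x')P_{E_k(x)}$ is $\b(x')$-semistable for all $x,x'\in X$. Then there is a continuous $U:X\to\U(m)$ such that:
\begin{enumerate}
\item $\diag(U^*GU)=\b$ on $X$;
\item $U^*GU=G$ at the points where $\diag(G)=\b$;
\item $U^*GU$ is irreducible at the points where $G$ is $\b$-stable.
\end{enumerate}
\end{pro}

\section{Cross sections defined on frame operators}\label{sec sections}

We begin with the obstruction. It can be seen as a topological counterpart of the Hersch--Zwahlen description of $\la(J)$ by Schubert varieties \cite{HZ}. Let $\Fl_d$ be the manifold of $d$-tuples $x=(L_1,\dots,L_d)$ of mutually orthogonal lines in $\FF^d$. For $\la_1\geq\dots\geq\la_d\geq0$ put $S_\la(x)=\sum_i\la_iP_{L_i}$.

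\begin{pro}\label{obstruction}
Let $J=\{j_1<\dots<j_k\}\subseteq\II_d$, and let $X$ be the $\beta\ell(J)$-skeleton of a triangulation of $\Fl_d$. If $\phi_1,\dots,\phi_k:X\to\FF^d$ are continuous and $\sum_i\phi_i\phi_i^*\leq S_\la$ on $X$, then $\sum_i\|\phi_i(x)\|^2\leq\la(J)$ for some $x\in X$.
\end{pro}

\begin{proof}
We use cohomology with coefficients in $\mathbb Z/2$; see \cite{MS} for Stiefel--Whitney classes. Let $L_i$ and $M_t$ denote the tautological line bundles over $\Fl_d$ and $\Fl_k$, and put $u_i=w_\beta(L_i)$ and $v_t=w_\beta(M_t)$. Choosing the lines one after another exhibits $\Fl_d$ as a tower of projective bundles. By the Leray--Hirsch theorem, the monomials $\prod_iu_i^{\alpha_i}$ with $0\leq\alpha_i\leq d-i$ form a basis of $H^*(\Fl_d)$. The same argument, with the lines chosen in the opposite order, gives $\prod_tv_t^{t-1}\neq0$ in $H^*(\Fl_k)$.

Over $\Fl_d\times\Fl_k$ consider the bundle
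\[
\mathcal E=\bigoplus_{t=1}^k\ \bigoplus_{i<j_t}\mathrm{Hom}_\FF(M_t,L_i).
\]
Its top Stiefel--Whitney class is $e=\prod_{i=1}^d\prod_{t:\,j_t>i}(u_i+v_t)$. The degree of this polynomial in $u_i$ is $n_i=|\{t:j_t>i\}|\leq d-i$, so its expansion involves only basis monomials in the $u_i$. The monomial $\prod_{i\notin J}u_i^{n_i}$ has degree $\sum_{i\notin J}n_i=\ell(J)$, and its coefficient is
\[
\prod_{i\in J}\ \prod_{t:\,j_t>i}v_t=\prod_{t=1}^k v_t^{t-1}\neq0 .
\]
So $e$ has a nonzero K\"unneth component in $H^{\beta\ell(J)}(\Fl_d)\otimes H^*(\Fl_k)$. Restriction to $X$ is injective on $H^{\beta\ell(J)}(\Fl_d)$. Hence $e$ is nonzero on $X\times\Fl_k$, and every continuous section of $\mathcal E$ over this space has a zero.

Let $\Phi(x):\FF^k\to\FF^d$ have columns $\phi_i(x)$. The maps $P_{L_i}\Phi(x)|_{M_t}$ form such a section. At one of its zeros, choose unit vectors $z_t\in M_t$ and put $y_t=\Phi z_t$. Then $y_t\perp L_i$ for $i<j_t$, so
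\[
\|y_t\|^4=|\langle z_t,\Phi^*y_t\rangle|^2\leq\|\Phi^*y_t\|^2\leq\langle S_\la y_t,y_t\rangle\leq\la_{j_t}\|y_t\|^2 .
\]
As the $z_t$ form an orthonormal basis, $\sum_i\|\phi_i\|^2=\sum_t\|y_t\|^2\leq\la(J)$.
\end{proof}

We now construct a cross section that is continuous in the operator and the norms together. Let $\mathcal V$ be the real space of pairs $z=(S,\a)$, with $S$ self-adjoint, $\a\in\RR^m$ and $\tr S=\a(\II_m)$. Put
\[
\Pi(T)=(TT^*,\diag(T^*T))\in\mathcal V,\qquad \sigma(S,\a)=\la_d(S)-\max_ia_i .
\]
The function $\sigma$ is concave, so the set
\[
\cC=\{(S,\a)\in\mathcal V:\ \a\in\RR^m_{>0},\ \sigma(S,\a)\geq0\}
\]
is convex. We shall lift segments in $\cC$. The following lemma keeps the lifts away from reducible frames.

\begin{lem}\label{away}
Let $T_0$ have full spark. Let $\cY$ be the closure of the set of matrices $gT_0D$, with $g\in\cM_d(\FF)$ and $D$ positive diagonal. For each compact $\cC_0\subseteq\cC$ there is $\kappa>0$ such that
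\[
\gamma(T^*T)^2\geq\kappa\,\sigma(\Pi(T))\qquad\text{for all } T\in\cY\cap\Pi^{-1}(\cC_0).
\]
\end{lem}

\begin{proof}
The set $\cY_0=\cY\cap\Pi^{-1}(\cC_0)$ is compact and consists of frames without zero vectors. Let $T_A$ denote the submatrix of $T$ with columns in $A$. For $|B|=d$ put $r_B(T)=\det T_B/\det (T_0)_B$. Since $r_B(gT_0D)=\det g\prod_{i\in B}D_{ii}$, on $\cY$ we have
\begin{equation}\label{exchange}
r_B\,r_{B'}=r_{B-i+j}\;r_{B'-j+i}\qquad(i\in B\setminus B',\ j\in B'\setminus B).
\end{equation}

\medskip
\noindent\textbf{Claim:} If $T\in\cY_0$ and the columns of $T_A$ are orthogonal to those of $T_{A^c}$, then $T_A$ or $T_{A^c}$ has linearly independent columns.
\medskip

Suppose not. As no column vanishes, there are distinct sets $B_1,B_1'\subseteq A$ indexing bases of the range of $T_A$, and distinct sets $B_2,B_2'\subseteq A^c$ indexing bases of the range of $T_{A^c}$. Apply \eqref{exchange} with $B=B_1\cup B_2$, $B'=B_1'\cup B_2'$, $i\in B_1\setminus B_1'$ and $j\in B_2'\setminus B_2$. The left side is nonzero. The right side vanishes, since $B-i+j$ contains the dependent set $B_2\cup\{j\}$. This proves the claim.

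Fix $\emptyset\ne A\subsetneq\II_m$. For $T\in\cY_0$ let $G=T^*T$ and $\gamma_A=\|P_{A^c}GP_A\|$, and let $\mu_A$ be the least eigenvalue of $T_A^*T_A$. By the claim and compactness,
\[
\gamma_A^2+\mu_A+\mu_{A^c}\geq\kappa_0>0\quad\text{on }\cY_0 .
\]
Let $u$ be a unit vector supported on $A$ with $P_AGu=\mu_Au$. Write $\la_d=\la_d(TT^*)$ and $\sigma=\sigma(\Pi(T))$. Since $G^2\geq\la_dG$ and $\mu_A\leq\max_iG_{ii}$,
\[
\gamma_A^2\geq\|Gu\|^2-\mu_A^2\geq\mu_A(\la_d-\mu_A)\geq\mu_A\sigma .
\]
Likewise $\gamma_A^2=\gamma_{A^c}^2\geq\mu_{A^c}\sigma$. Therefore $(\sigma+2)\gamma_A^2\geq\kappa_0\sigma$. The lemma follows because $\sigma$ is bounded on $\cC_0$.
\end{proof}

\begin{teo}\label{section}
There is a continuous map $s$ from $\cC$ to the $d\times m$ matrices such that $\Pi(s(z))=z$. It is real analytic on $\{z\in\cC:\sigma(z)>0\}$.
\end{teo}

\begin{proof}
If $m=d$, then $\cC$ consists of the pairs $(tI,t\one)$ and we take $s=\sqrt t\,I$. Let $m>d$. An equal norm tight frame exists by Theorem \ref{SH}, and it satisfies $\sigma(\Pi(T))>0$. Perturbing it, we obtain a full spark $T_0$ such that $z_0=\Pi(T_0)\in\cC$ and $\sigma(z_0)>0$.

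Let $T$ be an irreducible frame, with $S=TT^*$ and $G=T^*T$. The differential of $\Pi$ at $T$ is
\[
\Pi'_T(Y)=\big(YT^*+TY^*,\ \diag(T^*Y+Y^*T)\big).
\]
Given $(H,\b)\in\mathcal V$, take $Y=\frac12HS^{-1}T+TZ$ with $Z$ skew-adjoint. The first component of $\Pi'_T(Y)$ is $H$, and the term $TZ$ adds $\diag([G,Z])$ to the second. By Lemma \ref{irred}(1), $\Pi'_T$ maps onto $\mathcal V$. Moreover, its right inverse of least norm, $Q_T=(\Pi'_T)^*(\Pi'_T(\Pi'_T)^*)^{-1}$, satisfies
\begin{equation}\label{Q}
\|Q_T\|\leq C\,(1+\gamma(G)^{-1}),
\end{equation}
where $C$ is uniform on compact sets of frames. The map $T\mapsto Q_T$ is real analytic on the open set of irreducible frames.

Fix a compact convex set $\cC_0\subseteq\cC$ containing $z_0$. For $z\in\cC_0$ solve
\[
\dot T=Q_T(z-z_0),\qquad T(0)=T_0 .
\]
While the solution exists and $t\leq 1$, we have $\Pi(T(t))=(1-t)z_0+tz\in\cC_0$. Since $\dot T$ lies in the range of $(\Pi'_T)^*$, we can write $\dot T=H(t)T+TD_{y(t)}$ with $H$ and $y$ continuous. By uniqueness for linear equations,
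\[
T(t)=g(t)\,T_0\exp\Big(\int_0^tD_{y(r)}\,dr\Big),\qquad\text{where }\ \dot g=Hg,\ g(0)=I .
\]
So $T(t)$ stays in the compact set $\cY\cap\Pi^{-1}(\cC_0)$. Lemma \ref{away} and the concavity of $\sigma$ give
\begin{equation}\label{gamma t}
\gamma(T(t)^*T(t))^2\geq\kappa\,\big((1-t)\sigma(z_0)+t\sigma(z)\big)\geq\kappa\,\sigma(z_0)(1-t).
\end{equation}
Hence the solution exists on $[0,1)$. By \eqref{Q}, $\|\dot T\|\leq C'(1-t)^{-1/2}$ with $C'$ independent of $z\in\cC_0$. This bound is integrable, so $s(z)=\lim_{t\to1}T(t)$ exists uniformly on $\cC_0$, and $\Pi(s(z))=z$.

Each $T(t)$ is continuous in $z$. Thus $s$ is continuous on every compact subset of $\cC$, and therefore on $\cC$. If $\sigma(z)>0$, then \eqref{gamma t} shows that the solution exists on $[0,1]$, and $T(1)$ depends analytically on $z$.
\end{proof}

\begin{proof}[Proof of Theorem (A)]
If $S\geq a_1I$ on $\Omega$, then $S\mapsto s(S,\a)$ is a cross section. Conversely, suppose that a cross section exists, and let $\la$ be the spectrum of an element of $\Omega$. The field $S_\la$ takes values in $\Omega$. Composing it with the first vector of the section gives a continuous $\phi_1:\Fl_d\to\FF^d$ with $\|\phi_1\|^2=a_1$ and $\phi_1\phi_1^*\leq S_\la$. Proposition \ref{obstruction} with $J=\{d\}$ yields $a_1\leq\la_d$.
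\end{proof}

\subsection{An application to convex functionals}

The sublevel sets of the functionals of \cite{MR} are unitarily invariant. So we can compute the exact level at which continuous design becomes impossible.

\begin{cor}
Let $f:\RR_{\geq0}\to\RR$ be strictly convex and suppose that $c=\sum_ia_i\geq d\,a_1$. Then $\pi$ has a continuous cross section over $\{S\in\cR(\a):\tr f(S)\leq t\}$ if and only if
\[
t\leq f(a_1)+(d-1)\,f\Big(\frac{c-a_1}{d-1}\Big).
\]
\end{cor}

\begin{proof}
The function $h(r)=f(r)+(d-1)f(\frac{c-r}{d-1})$ is strictly decreasing on $[0,c/d]$ and continuous at $a_1$. By Jensen's inequality, $\tr f(S)\geq h(\la_d(S))$. So if $t\leq h(a_1)$, then $S\geq a_1I$ on the sublevel set. If $t>h(a_1)$, choose $0<r<a_1$ with $h(r)<t$. The operators with spectrum $(\frac{c-r}{d-1},\dots,\frac{c-r}{d-1},r)$ lie in $\cR(\a)$ by Theorem \ref{SH}, and hence in the sublevel set. In both cases Theorem (A) applies.
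\end{proof}

For $m$ unit vectors and the Benedetto--Fickus potential $\tr S^2$, the critical level is $1+(m-1)^2/(d-1)$.

\section{From fields of operators to fields of frames}\label{sec fields}

To prove Theorem (B) we first choose a field of frames that has the right operators and is in general position with respect to their spectral subspaces. Then we correct the norms. Throughout, $q=\lfloor n/\beta\rfloor$, so that $\beta q\leq n<\beta(q+1)$.

For a subspace $N\subseteq\FF^d$, define $J(N)\subseteq\II_d$ by
\[
\dim (P_{\II_k}N)=|J(N)\cap\II_k|,\qquad 1\leq k\leq d .
\]
The subspaces with $J(N)=J$ form a Schubert cell. Their echelon form shows that this cell is a submanifold of the Grassmannian of real codimension $\beta\ell(J)$. Also,
\[
\ell(J(N))=\sum_{k=1}^d\big(\min(k,\dim N)-\dim (P_{\II_k}N)\big)
\]
is upper semicontinuous on each Grassmannian.

Fix a full spark $d\times m$ matrix $W_0$ with $W_0W_0^*=I$. Let $N_A$ be the range of $W_0P_A$, which has dimension $\min(|A|,d)$, and put
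\[
\Sigma=\{R\in\U(d):\ \ell(J(RN_A))>q\ \text{ for some } A\subseteq\II_m\}.
\]
Each map $R\mapsto RN_A$ is a submersion onto a Grassmannian. So $\Sigma$ is closed, and it is a finite union of submanifolds of codimension at least $\beta(q+1)>n$.

\begin{lem}\label{general position}
Let $X$ be a compact metric space of covering dimension at most $n$. Let $X_1,\dots,X_p\subseteq X$ be closed and let $V_\alpha:X_\alpha\to\U(d)$ be continuous. Then there is a continuous $R:X\to\U(d)$ such that $V_\alpha(x)^*R(x)\notin\Sigma$ for all $\alpha$ and all $x\in X_\alpha$.
\end{lem}

\begin{proof}
For each $\alpha$ the condition defines an open subset of $C(X,\U(d))$. It suffices to show that this subset is dense.

Given $R$, put $f=V_\alpha^*R$ on $X_\alpha$. Take a finite open cover of $X_\alpha$, of multiplicity at most $n+1$, on whose members $f$ has small oscillation. A subordinate partition of unity defines a map $\iota$ from $X_\alpha$ to the nerve $\Delta$, and $\dim\Delta\leq n$. Send each vertex to a value of $f$ on the corresponding open set, extend affinely, and take the unitary polar factor. This gives a map $g:\Delta\to\U(d)$, smooth on each simplex, with $g\circ\iota$ uniformly close to $f$.

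The set $\{g(y)^{-1}R':y\in\Delta,\ R'\in\Sigma\}$ is a finite union of smooth images of manifolds of dimension less than $\dim\U(d)$. So it has measure zero, and we can choose $R_1$ outside it and close to $I$. The map $(g\circ\iota)R_1$ avoids $\Sigma$. It equals $fe^Z$ for a small continuous skew-adjoint $Z$ on $X_\alpha$. By Tietze's theorem, $Z$ extends to a small skew-adjoint map on $X$. Then $Re^Z$ is the required approximation of $R$.
\end{proof}

\begin{proof}[Proof of Theorem (B)]
a) Put $c_k(x)=\la_k(S(x))-\la_{k+1}(S(x))$, with $\la_{d+1}=0$. Summation by parts gives
\begin{equation}\label{abel}
\sum_{k=1}^d c_k(x)\,|J\cap\II_k|=\sum_{j\in J}\la_j(S(x)),\qquad J\subseteq\II_d .
\end{equation}
Call a pair $(A,J)$ {\sl admissible} if $\emptyset\neq A\subsetneq\II_m$, $J\subseteq \II_d$, $|J|=\min(|A|,d)$ and $\ell(J)\leq q$.

Fix $x_0\in X$ and let $K_0=K(S(x_0))$. For $k\in K_0$, the subspace $E_k(S(x))$ is defined and continuous near $x_0$. So there are a closed neighborhood $X_0$ of $x_0$ and a continuous $V_0:X_0\to\U(d)$ such that
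\[
P_{E_k(S(x))}=V_0(x)P_{\II_k}V_0(x)^*\qquad(k\in K_0,\ x\in X_0).
\]
In case (i), we shrink $X_0$ so that
\begin{equation}\label{margin}
\sum_{k\in K_0}c_k(x)\,|J\cap\II_k|>\sum_{i\in A}a_i(x)\qquad(x\in X_0,\ (A,J)\text{ admissible}).
\end{equation}
This is possible because the inequalities hold at $x_0$, by \eqref{abel} and Remark \ref{rem q}(3).

Cover $X$ by finitely many such neighborhoods $X_\alpha$, with data $K_\alpha$ and $V_\alpha$. Take $R$ from Lemma \ref{general position}, and put $W=RW_0$ and $G=W^*SW$. Then $K(G)=K(S)$ and $E_k(G)=W^*E_k(S)$. For $x\in X_\alpha$ and $\emptyset\neq A\subsetneq\II_m$, let $J=J(V_\alpha(x)^*R(x)N_A)$. The pair $(A,J)$ is admissible, and
\begin{equation}\label{ranks}
\dim\big(P_AE_k(G(x))\big)=\mathrm{rank}\big(P_{E_k(S(x))}W(x)P_A\big)=|J\cap\II_k|\qquad(k\in K_\alpha).
\end{equation}

In case (i), \eqref{margin} and \eqref{ranks} show that $G(x)$ is $\a(x)$-stable, since the remaining terms of $\rho_{G(x)}(A)$ are nonnegative. So Proposition \ref{stable} applies.

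In case (ii), all the $K_\alpha$ equal one set $K$. For any $x'\in X$, \eqref{ranks}, \eqref{abel} and Remark \ref{rem q}(3) give
\[
\sum_{k\in K}c_k(x')\dim\big(P_AE_k(G(x))\big)=\sum_{j\in J}\la_j(S(x'))\geq\sum_{i\in A}a_i(x').
\]
So Proposition \ref{semistable} applies.

In either case there is a continuous $U$ with $\diag(U^*GU)=\a$, and $T=S^{1/2}WU$ is the desired field.

b) There is a set $J$, of size $k$ say, with $\ell(J)\leq q$ and $a_1+\dots+a_k>\la(J)$. Take $X$ as in Proposition \ref{obstruction} and $S=S_\la|_X$. Then $\dim X\leq\beta q\leq n$, and the first $k$ vectors of a continuous lift would contradict that proposition.
\end{proof}

\subsection{Some consequences and examples}

The case $m=d$ is a Schur--Horn theorem for matrices over $C(X)$.

\begin{cor}\label{CX}
Let $\b,\la\in\RR^d$, with $\la$ non-increasing. The following are equivalent:
\begin{enumerate}
\item $\b\prec_{\lfloor n/\beta\rfloor}\la$.
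\item For every compact metric space $X$ of covering dimension at most $n$ and every continuous self-adjoint $H:X\to\cM_d(\FF)$ with spectrum $\la$, there is a continuous $U:X\to\U(d)$ with $\diag(U^*HU)=\b$.
\end{enumerate}
Such a $U$ also exists when $\b$ and the spectrum vary continuously, provided that $\b(x)\prec_{\lfloor n/\beta\rfloor}\la(H(x))$ strictly at every $x$.
\end{cor}

\begin{proof}
After adding a constant, we may assume that $H$ is positive definite and that $\b$ is positive. The $d\times d$ matrices $T$ with $TT^*=H$ are those of the form $H^{1/2}U$, and then $T^*T=U^*HU$. Now apply Theorems (B) and \ref{SH}.
\end{proof}

\begin{exa}
Let $\FF=\CC$ and $d=3$. Every continuous field with spectrum $(1,0,-1)$ over a compact metric space of dimension at most $3$ can be continuously conjugated to a field with zero diagonal. This fails for some field in dimension $4$. For the spectrum $(2,-1,-1)$ it holds in dimension $1$ and fails in dimension $2$.
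\end{exa}

\begin{exa}\label{tripod}
Hypotheses (i) and (ii) of Theorem (B) cannot both be dropped. Let $\FF=\CC$, $m=d=2$ and $\a=(1,1)$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and put
\[
X=\{I+t\sigma_k:\ 0\leq t\leq 1/2,\ k=1,2,3\}\subseteq\cR(\a).
\]
Here $n=1$ and $q=0$. A continuous lift of the inclusion has the form $T=S^{1/2}U$ with $U$ continuous and unitary. The first column $z$ of $U$ must satisfy $\langle\sigma_kz,z\rangle=0$ on the $k$-th segment. By continuity all three equations hold at $S=I$. This is impossible, since $\sum_k\langle\sigma_kz,z\rangle^2=1$.
\end{exa}

\section{The frame perturbation problem}\label{sec pert}

In the construction below we first adjust the traces of irreducible blocks and then their individual diagonal entries. Similar two-step corrections appear in \cite{CL} and \cite{Tam}.

\begin{proof}[Proof of Theorem (C)]
Each of b) and c) clearly implies a). Call $1\leq k<d$ {\sl saturated} if $\a(\II_k)=\la(\II_k)$.

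\medskip
{\it a) implies d).} Suppose that $k$ is saturated and $\la_k=\la_{k+1}$. Let $T\in\pi^{-1}(S)$ and let $L$ be the span of its first $k$ columns. Then $\la(\II_k)=\a(\II_k)\leq\tr(P_LS)$. Since $S$ is invertible, Ky Fan's principle shows that $\dim L=k$ and that $L$ is spanned by eigenvectors for $\la_1,\dots,\la_k$. So there are unit eigenvectors $v\in L$ and $u\perp L$ with eigenvalue $\la_k$.

For $0<\eps<\la_k$ put $S_\eps=S+\eps(uu^*-vv^*)$. Its spectrum majorizes $\la$, so $S_\eps\in\cR(\a)$. Let $T'\in\pi^{-1}(S_\eps)$ and let $L'$ be the span of its first $k$ columns. Then
\[
\a(\II_k)\leq\tr(P_{L'}S_\eps)\leq\la(\II_k)+\eps\big(\|P_{L'}u\|^2-\|P_{L'}v\|^2\big),
\]
so $\|P_{L'}u\|\geq\|P_{L'}v\|$. But $P_Lu=0$ and $P_Lv=v$. Hence $T'$ lies outside a neighborhood of $T$ that does not depend on $\eps$, and $\pi$ is not open at $T$.

\medskip
{\it d) implies b) and c).} Let $k_1<\dots<k_{p-1}$ be the saturated indices. They cut $\II_m$ into $p$ intervals. Let $T\in\pi^{-1}(S)$ and $G=T^*T$. By Ky Fan's principle and d), $P_{E_{k_\alpha}(G)}=P_{\II_{k_\alpha}}$ for each $\alpha$. Thus $G=G_1\oplus\dots\oplus G_p$, and the diagonal $\b_\alpha$ of each block is strictly majorized by the spectrum of that block. Call $T$ {\sl good} if all the $G_\alpha$ are irreducible.

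The good frames are dense in $\pi^{-1}(S)$. Indeed, $G_\alpha$ is a limit of isospectral matrices $G_\alpha^{(j)}$ whose spectral subspaces have no vanishing Pl\"ucker coordinate. For these matrices $\rho(A)=\sum_{i\leq|A|}\la_i(G_\alpha)$, so they are $\b_\alpha$-stable. The limit $G_\alpha$ is $\b_\alpha$-semistable. Apply Proposition \ref{semistable} to the compact space formed by the sequence and its limit. We obtain irreducible matrices that have the spectrum and the diagonal of $G_\alpha$ and converge to $G_\alpha$. As the orbit map is open, they have the form $V_{\alpha,j}^*G_\alpha V_{\alpha,j}$ with $V_{\alpha,j}\to I$. The frames $T(\bigoplus_\alpha V_{\alpha,j})$ are good and converge to $T$.

It now suffices to construct a local cross section through each good frame $T$. This gives c). It also gives b), because every nonempty open subset of $\pi^{-1}(S)$ contains a good frame.

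Write $T=S^{1/2}W$ with $WW^*=I$, and let $S'\in\cR(\a)$ be close to $S$. We shall conjugate $W^*S'W$ by finitely many unitaries, each continuous in $S'$ and equal to $I$ at $S'=S$. By the gaps in d), a first such conjugation gives a matrix $H$ with $P_{E_{k_\alpha}(H)}=P_{\II_{k_\alpha}}$ for every $\alpha$. Then
\[
\delta_\alpha:=\tr(P_{\II_{k_\alpha}}H)-\a(\II_{k_\alpha})=\sum_{i\leq k_\alpha}(\la_i(S')-a_i)\geq0,
\]
and $\delta_\alpha$ vanishes at $S'=S$.

Let $z_\alpha$ be a unit eigenvector of $G_\alpha$ for its largest eigenvalue. For $\alpha=1,\dots,p-1$ in turn, conjugate the current matrix $H$ by the rotation in the plane of $z_\alpha$ and $z_{\alpha+1}$ through the small angle $\theta\geq0$ with
\[
\sin^2\theta=\frac{\delta_\alpha}{\langle Hz_\alpha,z_\alpha\rangle-\langle Hz_{\alpha+1},z_{\alpha+1}\rangle}.
\]
The denominator is positive for $S'$ near $S$. The rotation commutes with $P_{\II_{k_{\alpha'}}}$ for $\alpha'\neq\alpha$. Hence $H$ still commutes with $P_{\II_{k_\alpha}}$ just before step $\alpha$, and $\langle Hz_\alpha,z_{\alpha+1}\rangle=0$. So this step lowers $\tr(P_{\II_{k_\alpha}}H)$ by exactly $\delta_\alpha$ and leaves the other traces $\tr(P_{\II_{k_{\alpha'}}}H)$ unchanged.

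At the end, the $\alpha$-th diagonal block of $H$ is close to $G_\alpha$ and has the same trace. By Lemma \ref{irred}(2), a last, block diagonal conjugation makes the diagonal equal to $\a$. If $U(S')$ is the product of all these unitaries, then $S'\mapsto (S')^{1/2}WU(S')$ is a continuous cross section through $T$.
\end{proof}

\section{APPENDIX: A variational approach to the correction of diagonals}

We move the spectral subspaces of a matrix by positive diagonal matrices, and we choose the motion by minimizing a convex function. For a single matrix this is the method of Kempf and Ness \cite{KN}, together with the description of moment polytopes by rank functions \cite{GGMS}. The work here concerns the dependence on parameters.

For a $k$-dimensional subspace $E\subseteq\FF^m$, let $p_B(E)$, $|B|=k$, be the maximal minors of a matrix whose columns are an orthonormal basis of $E$. By the Cauchy--Binet formula, the numbers $|p_B(E)|^2$ form a probability vector and $\diag(P_E)=\sum_B|p_B(E)|^2\one_B$.

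Let $G=\sum_{k\in K}c_kP_{E_k}$, with $K=K(G)$, and put $w_k(B)=|p_B(E_k)|^2$. For a tuple $\nu=(\nu_k)_{k\in K}$, where $\nu_k$ is a probability vector on the $k$-subsets of $\II_m$, let
\[
M(\nu)=\sum_{k\in K}c_k\sum_B\nu_k(B)\one_B .
\]
We write $\nu\ll w$ if $\nu_k(B)=0$ whenever $w_k(B)=0$. For $\xi\in\RR^m$ define
\[
\xi*G=\sum_{k\in K}c_kP_{\exp(D_\xi/2)E_k},\qquad \zeta_k(\xi)=\sum_Bw_k(B)e^{\xi(B)} .
\]
This action of $\RR^m$ preserves the spectrum and the function $\rho_G$. The probability vectors attached to $\xi*G$ are $w^\xi_k(B)=w_k(B)e^{\xi(B)}/\zeta_k(\xi)$. Given $\b$ with $\b(\II_m)=\tr G$, the convex function
\[
\psi(\xi)=\sum_{k\in K}c_k\log\zeta_k(\xi)-\langle\b,\xi\rangle
\]
therefore satisfies
\begin{equation}\label{gradient}
\nabla\psi(\xi)=M(w^\xi)-\b=\diag(\xi*G)-\b\in\one^\perp .
\end{equation}
Both $\xi*G$ and $\psi$ are jointly continuous in $(G,\b,\xi)$, even where $K(G)$ changes. Indeed, $E_k$ is continuous where $c_k>0$, and the $k$-th terms are $O(c_k)$ for bounded $\xi$.

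\begin{lem}\label{feasible}
If $G$ is $\b$-semistable, then $\b=M(\nu)$ for some $\nu\ll w$. If $G$ is $\b$-stable, then $\psi(\xi)\to\infty$ as $\|\xi\|\to\infty$ in $\one^\perp$.
\end{lem}

\begin{proof}
The polytope $\{M(\nu):\nu\ll w\}$ has support function
\[
h(\xi)=\sum_kc_k\max\{\xi(B):w_k(B)>0\}.
\]
Let $\xi_{i_1}\geq\dots\geq\xi_{i_m}$ and $A_t=\{i_1,\dots,i_t\}$. Select independent rows of a basis matrix of $E_k$ greedily in this order. This gives a set $B$ with $w_k(B)>0$ and $|B\cap A_t|=\dim (P_{A_t}E_k)$ for all $t$. Summing by parts,
\[
h(\xi)-\langle\b,\xi\rangle\geq\sum_{t=1}^{m-1}(\xi_{i_t}-\xi_{i_{t+1}})\big(\rho_G(A_t)-\b(A_t)\big).
\]
In the semistable case the right side is nonnegative for every $\xi$, so $\b$ belongs to the polytope. In the stable case it is at least a positive multiple of $\max_i\xi_i-\min_i\xi_i$. Since $\psi(\xi)$ differs from $h(\xi)-\langle\b,\xi\rangle$ by a bounded function, the second assertion follows.
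\end{proof}

\begin{proof}[Proof of Proposition \ref{stable}]
Let $\ad_G$ be the self-adjoint operator $Y\mapsto[G,Y]$ on $\cM_m(\FF)$. The projection $P$ onto $\exp(tD_\xi/2)E$ satisfies
\[
2\dot P=(I-P)D_\xi P+PD_\xi(I-P).
\]
Put $G_t=(t\xi)*G$. In an eigenbasis of $G_t$, the entry $(i,j)$ of $2\dot G_t$ is therefore that of $D_\xi$ multiplied by $|\la_i(G)-\la_j(G)|$. That is,
\begin{equation}\label{ode}
\dot G_t=\tfrac12\,|\ad_{G_t}|\,D_\xi .
\end{equation}
By \eqref{gradient} and \eqref{ode}, the second derivative of $\psi$ at $\xi$ in the direction $y$ is $\frac12\langle|\ad_{\xi*G}|D_y,D_y\rangle$. If $G$ is $\b$-stable, then $\xi*G$ is $\b$-stable and hence irreducible. So this derivative is positive for $0\ne y\perp\one$.

By Lemma \ref{feasible}, the function $\psi_x$ attached to $(G(x),\b(x))$ has a unique minimizer $\xi(x)$ in $\one^\perp$. It is continuous in $x$, being the unique minimizer of a jointly continuous family of convex functions. Put $G_t(x)=(t\xi(x))*G(x)$. Then $\diag(G_1)=\b$ by \eqref{gradient}, and $\cK=G_1(X)$ is a compact set of irreducible matrices.

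The unitary generator suggested by \eqref{ode} involves the sign of $\ad_{G_t}$, which jumps when eigenvalues collide. We regularize it. For $\delta>0$ let
\[
Z_t=\tfrac12\,\ad_{G_t}\big(|\ad_{G_t}|+\delta\big)^{-1}D_\xi .
\]
This matrix is skew-adjoint and continuous in $(x,t)$. Since $0\leq|r|-r^2/(|r|+\delta)\leq\delta$ for real $r$, we have $\|\dot G_t-[G_t,Z_t]\|\leq\delta\|\xi\|/2$. The solution of $\dot U_t=U_tZ_t$, $U_0=I$, is unitary and continuous in $x$, and
\[
\frac{d}{dt}\,(U_tG_tU_t^*)=U_t\big(\dot G_t-[G_t,Z_t]\big)U_t^* .
\]
Hence $\|U_1^*GU_1-G_1\|\leq\frac\delta2\max_X\|\xi\|$. For small $\delta$, Lemma \ref{irred}(2) applies to all the pairs $(U_1^*GU_1,\b)$. We take $U=U_1\,V(U_1^*GU_1,\b)$.
\end{proof}

In the semistable case $\psi$ may have no minimizer, so we pass to the dual problem of minimizing relative entropy (compare \cite{Cs}). We use Hoffman's bound \cite{Ho} in the following form. For each real matrix $\Lambda$ there is a constant $C$ such that, whenever $z\geq0$ and the set $\{z'\geq0:\Lambda z'=y\}$ is nonempty, the distance from $z$ to this set is at most $C\|\Lambda z-y\|$.

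\begin{proof}[Proof of Proposition \ref{semistable}]
A subscript $x$ marks the objects attached to $(G(x),\b(x))$. Put
\[
\cH_x(\nu\,|\,\nu')=\sum_{k\in K}c_k(x)\sum_B\nu_k(B)\log\frac{\nu_k(B)}{\nu_k'(B)} .
\]
This function is nonnegative and jointly lower semicontinuous. It is finite exactly when $\nu\ll\nu'$, and it is strictly convex in $\nu$ on that set. By Lemma \ref{feasible}, $\cH_x(\cdot\,|\,w_x)$ has a unique minimizer $\nu^\infty_x$ on the compact convex set $\{\nu\ll w_x:M_x(\nu)=\b(x)\}$.

For $0\leq\tau<\infty$, let $\xi_\tau(x)$ be the minimizer of $\tau\psi_x(\xi)+\|\xi\|^2/2$. It is continuous in $(x,\tau)$, and $\xi_0=0$. Put $G_\tau=\xi_\tau*G$ and $\nu^\tau=w^{\xi_\tau}$. By \eqref{gradient}, $\xi_\tau=\tau(\b-M(\nu^\tau))$. For every $\nu\ll w$, the formula for $w^{\xi}$ gives
\[
\cH(\nu\,|\,w)=\cH(\nu\,|\,\nu^\tau)+\cH(\nu^\tau|\,w)+\langle\xi_\tau,M(\nu)-M(\nu^\tau)\rangle .
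\]
Consequently, at each point of $X$,
\begin{equation}\label{entropy}
\cH(\nu^\tau|\,w)+\tau\|\b-M(\nu^\tau)\|^2\leq\cH(\nu\,|\,w)\qquad\text{whenever } M(\nu)=\b .
\end{equation}

\medskip
\noindent\textbf{Claim:} If $x_j\to x$ and $\tau_j\to\infty$, then $\nu^{\tau_j}_{x_j}\to\nu^\infty_x$.
\medskip

Consider the following system in nonnegative unknowns $z_k(B)$, indexed by the support of $w_x$:
\[
\sum_Bz_k(B)=c_k(x_j)\quad(k\in K),\qquad\sum_{k,B}z_k(B)\one_B=\b(x_j).
\]
Its coefficient matrix does not depend on $j$. It is solvable by Lemma \ref{feasible}, because $\sum_kc_k(x_j)P_{E_k(x)}$ is $\b(x_j)$-semistable. Apply Hoffman's bound at the point $(c_k(x)\nu^\infty_{x,k})_{k}$, and divide the resulting solutions by $c_k(x_j)$. We obtain tuples $\tilde\nu^j\ll w_x$ with $M_{x_j}(\tilde\nu^j)=\b(x_j)$ and $\tilde\nu^j\to\nu_x^\infty$. Since $w_{x_j}\to w_x$ and $\tilde\nu^j\ll w_x$,
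\[
\cH_{x_j}(\tilde\nu^j\,|\,w_{x_j})\to\cH_x(\nu^\infty_x\,|\,w_x).
\]
Now use \eqref{entropy} at $x_j$ with $\nu=\tilde\nu^j$. Every limit point $\nu$ of $(\nu^{\tau_j}_{x_j})_j$ satisfies $M_x(\nu)=\b(x)$ and $\cH_x(\nu\,|\,w_x)\leq\cH_x(\nu_x^\infty\,|\,w_x)$. So $\nu=\nu_x^\infty$, and the claim is proved.

\medskip
Choose orthonormal bases of the $E_k(x_j)$ that converge to one of $E_k(x)$, and put $\sgn p=p/|p|$, with $\sgn 0=0$. The subspace $E_k(G_{\tau_j}(x_j))$ has the unit Pl\"ucker vector with coordinates
\[
\nu^{\tau_j}_{x_j,k}(B)^{1/2}\,\sgn p_B(E_k(x_j)).
\]
These coordinates converge to $\nu^{\infty}_{x,k}(B)^{1/2}\sgn p_B(E_k(x))$, since $\nu^\infty_{x,k}(B)=0$ whenever $p_B(E_k(x))=0$. The manifold $\Fl_K$ of flags of type $K$ is compact and is embedded by the Pl\"ucker coordinates. So the spectral flags of $G_{\tau_j}(x_j)$ converge to a flag that depends only on $x$. It follows that the spectral flag of $G_\tau(x)$ extends continuously to $X\times[0,\infty]$. The corresponding matrices $G_\infty$ satisfy $\diag(G_\infty)=M(\nu^\infty)=\b$.

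The map $\U(m)\times\Fl_K\to\Fl_K\times\Fl_K$, $(U,E)\mapsto(E,U^*E)$, is a fiber bundle. By the homotopy lifting property, there is a continuous $U_\tau(x)$ on $X\times[0,\infty]$ with $U_0=I$ and $U_\tau^*GU_\tau=G_\tau$. Then $U=U_\infty$ satisfies (1).

If $\diag(G(x))=\b(x)$, then $\xi_\tau(x)=0$ for all $\tau$, which gives (2). Finally, suppose that $G(x)$ is $\b(x)$-stable. We have $\xi_\tau(x)\perp\one$ and $\psi_x(\xi_\tau(x))\leq\psi_x(0)$, so $\xi_\tau(x)$ is bounded by Lemma \ref{feasible}. Hence $G_\infty(x)=\xi*G(x)$ for some $\xi$. This matrix is $\b(x)$-stable, and so it is irreducible. This gives (3).
\end{proof}

\end{document}
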